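# Air Markov Chain Monte Carlo with Short Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Adapted Increasingly Rarely MCMC (AirMCMC) of Chimisov, Łatuszyński and Roberts, the kernel is changed after lags $n_k\asymp k^\beta$. Their theorems give a mean squared error (MSE) of order $1/N$ for $\beta\ge1$, and a Central Limit Theorem (CLT) for $\beta>1$. We show that both conclusions can fail for the usual average when $\beta<1$, and that both are restored by discarding a vanishing fraction of the samples after each adaptation. Under geometric drift and strong aperiodicity this works for every $\beta>0$, and indeed whenever $n_k/\log k\to\infty$. For kernels with rate $\rho$, the threshold for root-$N$ estimation from the output is $n_k\sim\log k/(2\log(1/\rho))$. Under polynomial drift we find the minimax MSE rate for every $\beta$. For the usual average we obtain necessary and sufficient conditions on the lags, and they are the same under geometric and polynomial drift.

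## 1. Introduction

We wish to estimate $\pi(f)=\int f\,d\pi$ using a family $\{P_\gamma\}_{\gamma\in\Gamma}$ of $\pi$-invariant kernels on a space $\mathcal X$. Fix positive integers $n_k\to\infty$ and put $N_0=0$, $N_k=n_1+\dots+n_k$. The $k$-th *epoch* is $I_k=\{N_{k-1},\dots,N_k-1\}$.

At the start of epoch $k$, an AirMCMC algorithm [4] chooses a parameter $\gamma_k$ by an arbitrary, possibly randomised, rule based on the past. Write $\theta_j=\gamma_k$ for $j\in I_k$. Thus $(X_j,\theta_j)$ is adapted to a filtration $(\mathcal F_j)$, and
$$\mathbb P(X_{j+1}\in\cdot\mid\mathcal F_j)=P_{\theta_j}(X_j,\cdot).$$
Let $K=K(N)=\min\{k:N_k\ge N\}$ be the number of epochs begun before time $N$.

The main theorems of [4] concern the *plain average* $\hat\pi_N(f)=N^{-1}\sum_{j<N}f(X_j)$ with $n_k\asymp k^\beta$. Under geometric drift their MSE bound has order $N^{-\min\{1,2\beta/(1+\beta)\}}$, so it deteriorates when adaptation is frequent. The best choice of lags is left open there.

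We determine how short the lags can be. Choose integers $0\le\ell_k\le n_k$ and discard the first $\ell_k$ samples of epoch $k$. With $w_j=1\{j\ge N_{k-1}+\ell_k\}$ for $j\in I_k$, the *trimmed average* is
$$\tilde\pi_N(f)=\frac1{W_N}\sum_{j<N}w_jf(X_j),\qquad W_N=\sum_{j<N}w_j .$$
The sampler and its adaptation rule are unchanged.

The table compares our results with Theorems 1–3 of [4]. Polynomial drift means $P_\gamma V\le V-cV^\alpha+b1_C$ with $|f|\le V^\eta$, and
$$\beta_*=\frac{1-\alpha}{3\alpha-1-2\eta}.$$
The CLT rows refer to convergent adaptation. The gains from trimming require strong aperiodicity.

| | [4], plain | Here, plain | Here, trimmed |
|---|---|---|---|
| **Geometric or local geometric drift** | | | |
| Strong law (SLLN) | $\beta>1/2$ | $n_k\to\infty$ | $n_k\to\infty$ |
| MSE $=O(1/N)$ | $\beta\ge1$ | $\beta\ge1$, sharp | $n_k/\log k\to\infty$ |
| CLT | $\beta>1$ | $\beta\ge1$, sharp | $n_k/\log k\to\infty$ |
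| **Polynomial drift** | $\alpha>\frac23$, $\eta\le\frac{3\alpha}2-1$ | $\alpha\ge\frac12$, $\eta\le\alpha-\frac12$ | $\alpha\ge\frac12$, $\eta\le\alpha-\frac12$ |
| SLLN | $\beta>\frac12+\frac{\alpha}{4\alpha-2}$ | $n_k\to\infty$ | $n_k\to\infty$ |
| MSE $=O(1/N)$ | no result | $\beta\ge1$, sharp | $\beta\ge\beta_*$, sharp for all estimators |
| CLT | $\beta>1+\frac{\alpha}{2\alpha-1}$ | $\beta\ge1$, sharp | $\beta>\beta_*$ |

For example, take $\alpha=4/5$ and bounded $f$. The CLT of [4] needs $\beta>7/3$. Ours needs $\beta\ge1$ for the plain average and $\beta>1/7$ for the trimmed one.

Section 2 exhibits the bias caused by adaptation. Section 3 states the results, and Section 4 relates them to earlier work. Section 5 treats an algorithm whose parameter does not converge, and Section 6 is a discussion. The proofs are in Section 7 and the appendices.

## 2. Motivating Example

Let $\pi$ be uniform on $\mathcal X=\{-1,1\}^2$, let $f(y,z)=z$, and let $\Gamma=[0,\frac12]$. From $(y,z)$, the kernel $P_\gamma$ draws $y'$ uniformly. Independently, it sets $z'=y$ with probability $\gamma$ and draws $z'$ uniformly otherwise.

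These kernels preserve $\pi$, satisfy $P_\gamma(x,\cdot)\ge\pi/2$, and are continuous in $\gamma$. Under each of them the stationary $z$-coordinates are i.i.d., so the asymptotic variance of $f$ is $1$.

Start from $\pi$, fix $\varepsilon_k\in[0,\frac12]$, and adapt by $\gamma_k=\varepsilon_k1\{y_{N_{k-1}}=1\}$. Then $\mathbb E[z_{j+1}\mid\mathcal F_j]=\theta_jy_j$. Moreover, with $\mathcal F_{-1}$ trivial, $\mathbb E[\theta_jy_j\mid\mathcal F_{j-1}]$ equals $\varepsilon_k/2$ if $j=N_{k-1}$ and vanishes otherwise. Hence
$$\sum_{j<N}f(X_j)=\frac12\sum_{k\le K(N-1)}\varepsilon_k+\text{two centred martingales with bounded increments}.$$
The martingales have variance $O(N)$. This has two consequences for any given lags.

* With $\varepsilon_k=\frac12$, the MSE is at least $(K-1)^2/(16N^2)$, and the CLT fails unless $K=o(\sqrt N)$.
* Suppose $K/\sqrt N$ is unbounded, as it is for $\beta<1$. If $\varepsilon_k$ decreases to $0$ slowly enough, then $\gamma_k\to0$ surely, and yet $\sqrt N\hat\pi_N(f)$ is not tight.

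So each adaptation can add a bias of order one to the sum. That bias is concentrated at the start of the epoch, which is why trimming helps.

## 3. AirMCMC Theory

The $\sigma$-field on $\mathcal X$ is countably generated, and all dependence on $(\gamma,x)$ is jointly measurable.

**Assumption 1 (Small set).** There are a set $C$, a probability measure $\nu$ and $\delta>0$ such that $P_\gamma(x,\cdot)\ge\delta1_C(x)\nu$ for all $x$ and $\gamma$.

We speak of *strong aperiodicity* when $\nu(C)>0$.

**Assumption 2 (Drift).** There are $\alpha\in[\frac12,1]$, $c\in(0,1]$, $b<\infty$ and functions $V_\gamma:\mathcal X\to[1,\infty)$, only finitely many of them distinct, such that
$$P_\gamma V_\gamma\le V_\gamma-cV_\gamma^\alpha+b1_C,\qquad \nu(V_\gamma)\le b,\qquad \mathbb EV_{\gamma_1}(X_0)\le b .$$
If the $V_\gamma$ are not all equal, the parameter is changed only at states where all of them are at most $b$. The function $f$ satisfies $|f|\le V_\gamma^\eta$ for every $\gamma$, where $0\le\eta\le\alpha-\frac12$.

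Finiteness of $\nu(V_\gamma)$ follows from minorisation and drift. After rescaling $f$ and enlarging $b$, Assumption 2 contains the three settings of [4].

* Simultaneous geometric drift is the case $\alpha=1$, $\eta=\frac12$, with one drift function.
* Local simultaneous geometric drift on a compact $\Gamma$, for the modified sampler of [4, Theorem 2], reduces to finitely many drift functions by taking a finite subcover.
* Simultaneous polynomial drift is the case $\alpha<1$.

Let $\sigma^2(\gamma)$ be the asymptotic variance of $f$ under $P_\gamma$. The CLT needs one of the following conditions.

**Assumption 3 (Stable variance).** $W_N^{-1}\sum_{j<N}w_j\sigma^2(\theta_j)$ converges in probability to a random variable $\sigma_\infty^2$.

**Assumption 4 (Convergent adaptation).** $\Gamma$ is a separable metric space, $\gamma\mapsto P_\gamma(x,\cdot)$ is continuous in total variation for each $x$, and $\gamma_k$ converges in probability to a random variable $\gamma_\infty$.

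By Lemma 3 below, Assumption 4 implies Assumption 3 with $\sigma_\infty^2=\sigma^2(\gamma_\infty)$ whenever $W_N\to\infty$. Its continuity requirement is weaker than the operator norm continuity in [4]. We do not need the moment of order greater than two in [4, Assumption 5].

We say that the CLT holds if $\sqrt{W_N}\,(\tilde\pi_N(f)-\pi(f))$ converges in distribution to $\sigma_\infty Z$, where $Z$ is standard normal and independent of $\sigma_\infty$.

### 3.1 Trimmed averages

For $\alpha<1$ put $p=(\alpha-\eta)/(1-\alpha)$, so that $p\ge1$ and $\beta_*=1/(2p-1)$. Define
$$r(j)=\begin{cases}1,&\nu(C)=0,\\ (1+j)^{p-1},&\nu(C)>0,\ \alpha<1,\\ \kappa^j,&\nu(C)>0,\ \alpha=1,\end{cases}\qquad\quad B_N=\sum_{k\le K(N)}\frac1{r(\ell_k)} .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\liminf W_N/N>0$. There are $\kappa>1$ and $M<\infty$ such that the following hold for every adaptation rule.*

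*i) Whenever $W_N>0$,*
$$\mathbb E\big(\tilde\pi_N(f)-\pi(f)\big)^2\le M\,\frac{N+B_N^2}{W_N^2}.$$

*ii) $\tilde\pi_N(f)\to\pi(f)$ almost surely.*

*iii) If $B_N=o(\sqrt N)$ and Assumption 3 holds, then the CLT holds.*

*With one drift function, $\kappa$ and $M$ depend only on $\alpha,\eta,b,c,\delta$ and $\nu(C)$.*

**Corollary 1 (Geometric drift).** *Let Assumptions 1 and 2 hold with $\alpha=1$ and $\nu(C)>0$, and let $n_k/\log k\to\infty$. Choose $\ell_k=o(n_k\wedge k)$ with $\ell_k/\log k\to\infty$. Then $W_N/N\to1$ and the MSE is $O(1/N)$. Under Assumption 3 the CLT holds.*

For $n_k\asymp k^\beta$ with any $\beta>0$ one may take $\ell_k=n_k\wedge\lfloor\log^2k\rfloor$. This requires no knowledge of the drift constants. Under Assumption 4 the limiting variance is that of the limiting kernel, so trimming costs nothing asymptotically.

**Corollary 2 (Polynomial drift).** *Let Assumptions 1 and 2 hold with $\alpha<1$ and $\nu(C)>0$, and let $n_k\asymp k^\beta$.*

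*i) With $\ell_k=\lfloor n_k/2\rfloor$, the MSE is $O\big(N^{-\min\{1,\,2p\beta/(1+\beta)\}}\big)$.*

*ii) If $\beta>\beta_*$ and $\ell_k=\lfloor n_k/\log(k+2)\rfloor$, then $W_N/N\to1$ and the MSE is $O(1/N)$. Under Assumption 3 the CLT holds.*

When the geometric rate is known, lags of exactly logarithmic order suffice.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $\alpha=1$. Suppose that $|P_\gamma^jf-\pi(f)|\le M_0\rho^jV_\gamma^{1/2}$ for all $j$ and $\gamma$, where $0<\rho<1$. Let*
$$n_k\sim a\log k,\qquad \ell_k\sim a'\log k,\qquad a>a'>a_*:=\frac1{2\log(1/\rho)} .$$
*Then the MSE is $O(1/N)$, and under Assumption 3 the CLT holds.*

### 3.2 The plain average

Here $\ell_k=0$, so $W_N=N$. Strong aperiodicity is not needed.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*i) $\mathbb E(\hat\pi_N(f)-\pi(f))^2\le M\,(1/N+K^2/N^2)$.*

*ii) $\hat\pi_N(f)\to\pi(f)$ almost surely.*

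*iii) The CLT holds under Assumption 3 if $K=o(\sqrt N)$.*

*iv) The CLT holds under Assumption 4 if $K=O(\sqrt N)$.*

The example of Section 2 satisfies Assumptions 1–3 with $V\equiv1$ and any $\alpha$. It satisfies Assumption 4 when $\varepsilon_k\to0$. Hence, for every lag sequence, the term $K^2/N^2$ in i) is unavoidable, and the conditions on $K$ in iii) and iv) are necessary for the conclusions to hold for all algorithms.

### 3.3 Lower bounds for all estimators

A *model* consists of a state space, $\pi$, $f$, the kernels, an initial law and an adaptation rule. An *estimator* is any measurable function of $(X_j,\theta_j)_{j<N}$. It may depend on $f$, the lags and the adaptation rule, but not on the kernels, which would determine $\pi(f)$.

**Theorem 3.** *Fix the lags and $N$, and let $n=\max_{k\le K(N)}n_k$.*

*i) Let $\frac12\le\alpha<1$ and $0\le\eta\le\alpha-\frac12$. Consider the models satisfying Assumptions 1 and 2 with one drift function, $b=2$, $c=\delta=\frac12$ and $\nu(C)=1$. The worst-case MSE of any estimator is at least $c_\alpha(1/N+n^{-2p})$, where $c_\alpha>0$ depends only on $\alpha$.*

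*ii) Let $0<\rho<1$. Consider the models with $|f|\le1$ that satisfy Assumption 1 with $C=\mathcal X$ and $\delta=1-\rho$. The worst-case MSE of any estimator is at least $\rho^{2n+2}$.*

If $n_k\asymp k^\beta$, then $n\asymp N^{\beta/(1+\beta)}$. By Corollary 2, the minimax MSE in the setting of i) therefore has exact order
$$N^{-\min\left\{1,\ \frac{2(\alpha-\eta)}{1-\alpha}\cdot\frac{\beta}{1+\beta}\right\}}.$$

The kernels in ii) satisfy the hypotheses of Proposition 1 with $V\equiv1$ and $M_0=2$. For $n_k\sim a\log k$ the lower bound is $N^{-a/a_*+o(1)}$. So the constant $a_*$ cannot be lowered by any estimator.

## 4. Comparison with available Adaptive MCMC theory

General CLTs for adaptive MCMC [1, 2, 6] impose quantitative conditions on the changes of kernel. For polynomial drift, Atchadé and Fort [2] treat $\alpha>\frac12$ and $\eta<\alpha-\frac12$. They need such a condition together with a hypothesis on resolvents, which they verify for $\alpha>\frac23$.

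Laitinen and Vihola [12] work mainly with uniformly ergodic kernels and bounded $f$. They obtain the SLLN when $\sum1/N_k<\infty$. They obtain the CLT when conditional variances stabilise and the total change of kernel up to time $N$ is $o(\sqrt N)$. In that setting, parts iii) and iv) of Theorem 2 are close to their results. The contribution of Theorem 2 is that the thresholds are sharp and persist over the whole range $\alpha\ge\frac12$, $\eta\le\alpha-\frac12$. This is the range of the non-adaptive CLT of Jarner and Roberts [11].

Hofstadler, Łatuszyński, Roberts and Rudolf [9] prove almost sure rates for AirMCMC under Wasserstein contraction. Their rates deteriorate for $\beta<1$. Hofstadler and Rudolf [10] prove an explicit $O(1/N)$ MSE bound under contraction for $\beta=1$. Bell, Łatuszyński and Roberts [3] treat uniformly ergodic samplers. Waagepetersen, Agrawal, Roberts and Yang [18] give a general CLT for $\beta>1$, which covers all square-integrable $f$ under global minorisation. These papers include kernels or functions outside our assumptions. To our knowledge, root-$N$ bounds for arbitrary adaptation rules with $\beta<1$, and the minimax results above, are new.

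Our tools have the following origins.

* Discarding a burn-in is classical; see [16] for its analysis with a fixed kernel.
* The regenerative approach to adaptation is due to Gilks, Roberts and Sahu [7], and splitting each epoch at its first regeneration comes from [4].
* We use the retrospective splitting of [14] and Wald identities as in [13].
* The time-dependent drift functions in Lemma 1 follow [5].
* The generating function argument in Lemma 2 is the classical Wiener–Kendall method of renewal theory, made uniform by compactness.
* The Poisson decomposition in the proof of Theorem 2 iv) follows [1].

The step that gives sharp polynomial rates is Proposition 3. It charges an excursion lasting several epochs only once, at an adaptation time where the law of the state is dominated by a multiple of $\pi$.

## 5. Example: adaptation by subsampling

Kernel Adaptive Metropolis–Hastings [17] builds its proposal from a random subsample of the past. As noted in [4], that parameter does not converge, so the CLT of [4] does not apply. Assumption 3 covers this type of adaptation when the remaining tuning parameters are fixed.

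Let $\mathcal D$ be a compact metric space and $\phi:\mathcal X\to\mathcal D$ a measurable map, such as projection onto a ball. Let $\Gamma=\mathcal D^m$. For $k\ge2$, let $\gamma_k$ consist of $m$ independent uniform draws from $\phi(X_0),\dots,\phi(X_{N_{k-1}-1})$.

**Proposition 2.** *Suppose that $n_k\asymp k^\beta$, that the drift, lags and trimming are as in Corollary 1 or Corollary 2 ii), and that $P_\gamma(x,\cdot)$ is continuous in $\gamma$ in total variation. Then the CLT holds with the constant variance*
$$\sigma_\infty^2=\int\sigma^2\,d(\pi\circ\phi^{-1})^{\otimes m}.$$

**Proof.** Apply Theorem 2 ii) to $h\circ\phi$ for $h$ in a countable dense set of continuous functions on $\mathcal D$. This shows that the conditional law of $\gamma_k$, given everything before its draw, converges weakly almost surely to $(\pi\circ\phi^{-1})^{\otimes m}$.

By Lemma 3, $\sigma^2$ is bounded and continuous, so the conditional mean of $\sigma^2(\gamma_k)$ tends to $\sigma^2_\infty$. The deviations from these means are bounded martingale differences. Their weighted average has variance $O(W_N^{-2}\sum_{k\le K}n_k^2)=o(1)$. Thus Assumption 3 holds. $\square$

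## 6. Discussion

The linear growth of lags required in [4] is a limitation of the plain average. The output itself supports root-$N$ estimation with logarithmic lags under geometric drift, and with lags $k^{\beta_*}$ under polynomial drift.

We have assumed deterministic lags and a one-step minorisation. We have not settled the CLT for the trimmed average at $\beta=\beta_*<1$, or the case $a=a_*$. Theorem 3 is a worst-case statement: its models depend on $N$, and their kernels are discontinuous in $\gamma$. Particular adaptation rules may tolerate shorter lags.

## 7. Proofs for Section 3

Write $\bar f=f-\pi(f)$, $v_j=V_{\theta_j}(X_j)$ and $\bar V=\max_\gamma V_\gamma$. The constant $M$ may change from line to line. With several drift functions it may also depend on their number and on the lags. The function $r$ is nondecreasing, with $r(0)=1$ and $r(i+j)\le r(i)r(j)$.

Let $\psi(\gamma,x,\cdot)\in[0,1]$ be a jointly measurable density of $\delta1_C(x)\nu$ with respect to $P_\gamma(x,\cdot)$. Take i.i.d. uniform variables $\chi_j$, independent of $\mathcal F_\infty$, and set
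$$Y_j=1\{\chi_j\le\psi(\theta_j,X_j,X_{j+1})\},\qquad \mathcal G_j=\mathcal F_j\vee\sigma(\chi_0,\dots,\chi_{j-1}).$$
Given $\mathcal G_j$, the state $X_{j+1}$ still has law $P_{\theta_j}(X_j,\cdot)$, and
$$\mathbb P(Y_j=1,\ X_{j+1}\in\cdot\mid\mathcal G_j)=\delta1_C(X_j)\nu .$$
Call $t$ a *regeneration time* if $Y_{t-1}=1$, and let $T(t)$ be the first regeneration time strictly after $t$. We have the following property.

**(R)** If $t-1\in I_k$, then given $\mathcal G_{t-1}$ and $Y_{t-1}=1$, the path $X_t,Y_t,\dots,X_{N_k}$ is a split chain with kernel $P_{\gamma_k}$ and initial law $\nu$.

The next three lemmas are proved in Appendix B.

**Lemma 1.** *Let $T=T(t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$. In (a) and (b), sums run over $t\le j<T$.*

*(a) $\mathbb E_t\sum v_j^\alpha\le Mv_t$, $\ \mathbb E_t\big(\sum v_j^\eta\big)^2\le Mv_t$, and $\ \mathbb E_t[v_i;T>i]\le Mv_t$ for $i\ge t$.*

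*(b) $\mathbb E_t\sum r(j-t)v_j^\eta\le Mv_t^\alpha$ and $\ \mathbb E_t\sum(1+j-t)\,r(j-t)v_j^\eta\le Mv_t$.*

*(c) $\sum_{j<N}\mathbb Ev_j^\alpha\le MN$. If $\alpha=1$, then $\sup_j\mathbb Ev_j\le M$.*

Parts (a) and (b) apply in particular to a chain with a fixed kernel $P_\gamma$. For that chain put
$$T=T(0),\qquad \xi=\sum_{j<T}\bar f(X_j),\qquad S_{a,n}=\sum_{a\le j<n}\bar f(X_j),\qquad \mu=\mathbb E_{\nu,\gamma}T .$$
We use the standard regenerative identities [15]
$$\mathbb E_{\nu,\gamma}\sum_{j<T}h(X_j)=\mu\,\pi(h)\quad(h\ge0),\qquad \sigma^2(\gamma)=\mathbb E_{\nu,\gamma}\xi^2/\mu .\tag{1}$$

**Lemma 2.** *The following hold under $\mathbb P_{\nu,\gamma}$, uniformly in $\gamma$ and $0\le a\le n$.*

*(a) $\nu P_\gamma^n\le M\pi$ and $\pi(\bar V^\alpha)\le M$. In particular $|\bar f|\le MV_\gamma^\eta$.*

*(b) $\mathbb ES_{a,n}^2\le Mn$ and $|\mathbb ES_{a,n}|\le M/r(a)$.*

*(c) $\operatorname{Var}S_{a,n}=(n-a)\sigma^2(\gamma)+o(n)$, and the variables $S_{a,n}^2/n$, $n\ge1$, are uniformly integrable.*

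**Lemma 3.** *The function $\sigma^2$ is bounded. The function $g_\gamma(x)=\mathbb E_{x,\gamma}\xi$ satisfies $g_\gamma-P_\gamma g_\gamma=\bar f$ and $|g_\gamma|\le MV_\gamma^{1/2}$. Under the continuity condition of Assumption 4, both $\sigma^2(\gamma)$ and $g_\gamma(x)$ are continuous in $\gamma$.*

We now decompose the sum. Let $A_0$ be the sure event, and for $k\ge1$ set
$$A_k=\{T(N_{k-1})\le N_k\},\qquad \tau_k=T(N_{k-1})\wedge N_k,\qquad \mathcal H_k=\mathcal G_{N_{k-1}}\vee\sigma(\tau_k,A_k).$$
Call $[N_{k-1},\tau_k)$ the *head* of epoch $k$ and $[\tau_k,N_k)$ its *body*. For fixed $N$, let $J_k$ be the sum of $w_j\bar f(X_j)$ over the times $j<N$ in the body. Put
$$D_k=J_k-\mathbb E[J_k\mid\mathcal H_k],\qquad U_k=\mathbb E[J_k\mid\mathcal H_k]+\sum_{N_{k-1}\le j<\tau_k\wedge N}w_j\bar f(X_j).$$
Then
$$\sum_{j<N}w_j\bar f(X_j)=\sum_{k\le K}D_k+\sum_{k\le K}U_k .\tag{2}$$
Only the terms with $k=K$ are affected by the truncation at $N$.

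By (R), the conditional law of $J_k$ given $\mathcal H_k$ is that of $S_{a,n}$ under $\mathbb P_{\nu,\gamma_k}$, where
$$n=(N_k\wedge N-\tau_k)_+,\qquad a=n\wedge(N_{k-1}+\ell_k-\tau_k)_+ .$$
Since $\mathcal H_k\subset\mathcal G_{N_k}\subset\mathcal H_{k+1}$, the $D_k$ are martingale differences. Lemma 2(b) gives
$$\mathbb E\Big(\sum_{k\le K}D_k\Big)^2\le MN.\tag{3}$$

When $A_{k-1}$ occurs, call $[N_{k-1},T(N_{k-1}))$ the $k$-th *stretch*. Otherwise there is no $k$-th stretch. The stretches are disjoint, each is a union of consecutive heads, and every head lies in one of them. Define
$$\omega_j=\min\Big\{1,\frac{r(j-N_{k-1})}{r(\ell_k)}\Big\}\quad\text{for $j$ in the $k$-th stretch},$$
and $\omega_j=0$ outside the stretches. Then $\omega_j$ is $\mathcal G_j$-measurable. Put $R_N=\sum_{j<N}\omega_jv_j^\eta$.

**Proposition 3.** *On the heads $w_j\le\omega_j$, and*
$$|U_k|\le M\sum_{N_{k-1}\le j<\tau_k\wedge N}\omega_jv_j^\eta .\tag{4}$$
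*Moreover, $\mathbb ER_N\le MB_N$ and $\mathbb ER_N^2\le M(N+B_N^2)$.*

**Proof.** If $j$ lies in the $k$-th stretch and either $w_j=1$ or $j\ge N_k$, then $j-N_{k-1}\ge\ell_k$, so $\omega_j=1$. This proves the first claim and bounds the head sum in $U_k$.

The term $\mathbb E[J_k\mid\mathcal H_k]$ vanishes unless $\tau_k<N_k\wedge N$. In that case Lemma 2(b) bounds its modulus by $M/r((N_{k-1}+\ell_k-\tau_k)_+)$. We claim that this is at most $M\omega_j$ for $j=\tau_k-1$. If $j$ lies in a stretch of index less than $k$, then $\omega_j=1$. If it lies in the $k$-th stretch, use
$$r(\ell_k)\le r\big((N_{k-1}+\ell_k-\tau_k)_+\big)\,r(1)\,r(j-N_{k-1}).$$
This proves (4).

Next, decompose $A_k$ according to the value of $T(N_{k-1})$, and apply (R) and Lemma 2(a). For $h\ge0$ and $j<N_k$ this gives
$$\mathbb E[1_{A_k}h(X_{N_k})\mid\mathcal G_j]\le M\pi(h)\quad\text{on }\{T(N_{k-1})>j\}.\tag{5}$$
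By Lemma 1(b), the contribution of the $(k+1)$-th stretch to $R_N$ has conditional mean, given $\mathcal G_{N_k}$, at most
$$M1_{A_k}v_{N_k}^\alpha/r(\ell_{k+1}).$$
Take $h=\bar V^\alpha$ in (5). On $\{T(N_{k-1})>j\}$, the conditional mean of this contribution given $\mathcal G_j$ is then at most $M/r(\ell_{k+1})$. The first stretch contributes at most $M/r(\ell_1)$ in mean. Taking $j=0$ gives $\mathbb ER_N\le MB_N$.

If $\omega_j>0$ and $j\in I_k$, then $T(N_{k'-1})>j$ for all $k'\ge k$, so the preceding bound applies to every later stretch. By Lemma 1(a) and Jensen's inequality, the rest of the current stretch contributes at most $Mv_j^{1/2}$ in conditional mean. Hence
$$\mathbb E\Big[\sum_{j\le i<N}\omega_iv_i^\eta\ \Big|\ \mathcal G_j\Big]\le M(v_j^{1/2}+B_N)\quad\text{on }\{\omega_j>0\}.$$
Expand the square, and use $\eta+\frac12\le\alpha$ and Lemma 1(c):
$$\mathbb ER_N^2\le M\sum_{j<N}\mathbb Ev_j^{\eta+1/2}+MB_N\,\mathbb ER_N\le M(N+B_N^2).\qquad\square$$

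### 7.1 Proof of Theorem 1

**i)** Combine (2), (3) and Proposition 3.

**ii)** Let $T_1<T_2<\cdots$ be the regeneration times, which are finite by Lemma 1. Put
$$\zeta_i=\sum_{T_i\le j<T_{i+1}}w_j\bar f(X_j),\qquad \Phi_i=\sum_{T_i\le j<T_{i+1}}v_j^\eta .$$
Let $\mathcal K_i$ be generated by the sets $A\cap\{T_i=t\}$ with $t\ge1$ and $A\in\mathcal G_{t-1}$. These $\sigma$-fields increase, and $\zeta_i$ is $\mathcal K_{i+1}$-measurable. By (R) and Lemma 1(a),
$$\mathbb E[\Phi_i^2\mid\mathcal K_i]\le M\nu(\bar V)\le M.$$
The martingale strong law and the Borel–Cantelli lemma give, almost surely,
$$\sum_{i\le m}\big(\zeta_i-\mathbb E[\zeta_i\mid\mathcal K_i]\big)=o(m),\qquad \Phi_m=o(m).$$

Let $L(t)\ge0$ be the largest $L$ such that $t-1,\dots,t+L-1$ lie in one epoch and have equal weights. On $\{T_i=t\}$, the first $L=L(t)$ terms of $\zeta_i$ have the conditional law of $w_{t-1}\sum_{j<T\wedge L}\bar f(X_j)$ under $\mathbb P_{\nu,\theta_{t-1}}$.

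The remaining terms of $\zeta_i$ are present only if $\Phi_i\ge L+1$, so their sum has modulus at most $M\Phi_i^2/(L+1)$. The same bound holds for the tour of the fixed kernel, whose full sum has mean zero by (1). Therefore
$$|\mathbb E[\zeta_i\mid\mathcal K_i]|\le M/(1+L(T_i)).$$

Since $K(N)=o(N)$, each set $\{t:L(t)\le L_0\}$ has density zero. Thus $\sum_{t\le N}(1+L(t))^{-1}=o(N)$. There are at most $N$ regenerations up to time $N$, and the sum before $T_1$ is finite. It follows that $\sum_{j<N}w_j\bar f(X_j)=o(N)$ almost surely.

**iii)** We first refine the schedule. Insert an idle adaptation time at every cube $i^3$ whose distance from all the $N_k$ is at least $i$. Keep the process and the weights unchanged, and redefine the $\ell_k$ accordingly. The lags still tend to infinity, and $K$ and $B_N$ increase by $O(N^{1/3})$. In addition, $\max_{k\le K}n_k=O(N^{2/3})$.

Completing the last epoch in $D_K$ now changes (2) by $o(\sqrt N)$ in $L^2$, and $W_{N_K}/W_N\to1$. So consider the $D_k$ of complete epochs. By Lemma 2(c), for each $\varepsilon>0$ there is $M_\varepsilon$ with
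$$\Big|\mathbb E[D_k^2\mid\mathcal H_k]-\sigma^2(\gamma_k)\sum_{\tau_k\le j<N_k}w_j\Big|\le\varepsilon n_k+M_\varepsilon .$$
The total weight of the heads is at most $R_{N_K}$, which has mean $O(K)=o(N)$. Assumption 3 therefore gives
$$W_{N_K}^{-1}\sum_{k\le K}\mathbb E[D_k^2\mid\mathcal H_k]\to\sigma_\infty^2\quad\text{in probability}.$$
The variables $D_k^2/n_k$ are uniformly integrable by Lemma 2, and $\max_{k\le K}n_k=o(W_{N_K})$. Hence, for each $\varepsilon>0$,
$$W_{N_K}^{-1}\sum_{k\le K}\mathbb E[D_k^2;\,D_k^2>\varepsilon W_{N_K}]\to0 .$$
For martingale differences in a single filtration, these two limits are the hypotheses of [8, Corollary 3.1]. Its conclusion gives
$$W_N^{-1/2}\sum_{k\le K}D_k\xrightarrow{d}\sigma_\infty Z .\tag{6}$$
We have not yet used the hypothesis on $B_N$. It gives $\mathbb E\sum_{k\le K}|U_k|\le MB_N=o(\sqrt N)$, and the CLT follows from (2). $\square$

**Proof of Corollary 1.** We have $\sum_k\kappa^{-\ell_k}<\infty$, so $B_N=O(1)$. Also $N-W_N\le\sum_{k<K}\ell_k+\ell_K=o(N)$. Apply Theorem 1. $\square$

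**Proof of Corollary 2.** Here $N\asymp K^{1+\beta}$ and $W_N\asymp N$.

In i), if $\beta(p-1)<1$, then $B_N=O(K^{1-\beta(p-1)})$, so $B_N^2/N^2=O(K^{-2p\beta})$. Otherwise $B_N=O(\log N)$.

In ii), $W_N/N\to1$, and the same bounds on $B_N$ hold up to powers of $\log N$. They give $B_N=o(\sqrt N)$, because $1-\beta(p-1)<(1+\beta)/2$ is equivalent to $\beta>\beta_*$. $\square$

**Proof of Proposition 1.** Since $\mathbb E[D_k\mid\mathcal G_{N_{k-1}}]=0$, the conditional mean of $U_k$ is that of the whole weighted epoch sum. By hypothesis,
$$|\mathbb E[U_k\mid\mathcal G_{N_{k-1}}]|\le M\rho^{\ell_k}v_{N_{k-1}}^{1/2}.$$
Also $\mathbb EU_k^2\le M$, by (4) and Lemma 1(a),(c). Orthogonality of the centred $U_k$ and Minkowski's inequality yield
$$\mathbb E\Big(\sum_{k\le K}U_k\Big)^2\le MK+M\Big(\sum_{k\le K}\rho^{\ell_k}\Big)^2 .$$
As $a'>a_*$, the right side is $o(N)$, and it remains so after the schedule is refined. Since $W_N/N\to1-a'/a>0$, the claims follow from (2), (3) and (6). $\square$

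### 7.2 Proof of Theorem 2

Parts i)–iii) are Theorem 1 with $\ell_k=0$, for which $B_N=K$.

For iv), refine the schedule as before. This preserves Assumption 4 and the bound $K=O(\sqrt N)$. By (6), it suffices to show that $K^{-1}\sum_{k\le K}U_k\to0$ in probability. Write $g_k=g_{\gamma_k}$ and
$$\Psi_k=1_{A_{k-1}}\sum_{N_{k-1}\le j<T(N_{k-1})}v_j^\eta .$$

*Step 1: uniform integrability.* By (5) and $\pi(\bar V^{1/2})<\infty$, the variables $1_{A_{k-1}}v_{N_{k-1}}^{1/2}$ are uniformly integrable. Consequently, so is any sequence $1_{A_{k-1}}\Xi_k$ with
$$\mathbb E[\Xi_k^2\mid\mathcal G_{N_{k-1}}]\le Mv_{N_{k-1}}.$$
Indeed, its part on $\{v_{N_{k-1}}\le L\}$ is bounded in $L^2$, and the other part is uniformly small in $L^1$ for large $L$.

By Lemma 1(a), this applies to $\Psi_k$. By the same lemma for the fixed kernel $P_{\gamma_k}$, it applies to $\Xi_k=1_{A_k^c}g_k(X_{N_k})$. On $A_k$ we use (5) instead. Thus
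$$\Psi_k,\qquad 1_{A_{k-1}}g_k(X_{N_{k-1}}),\qquad 1_{A_{k-1}}g_k(X_{N_k})$$
are all uniformly integrable sequences.

*Step 2: epochs without regeneration.* If $A_{k-1}$ fails, the head of epoch $k$ lies in a stretch $i<k$ whose length exceeds $n_i$. By (4),
$$\mathbb E\sum_{k\le K}1_{A_{k-1}^c}(1+|U_k|)\le M\sum_{i\le K}\mathbb E[\Psi_i;\Psi_i>n_i]=o(K).\tag{7}$$
Also $\mathbb E|U_K|\le M\,\mathbb E\max_{i\le K}\Psi_i=o(K)$. It remains to treat $\sum_{k<K}1_{A_{k-1}}U_k$.

*Step 3: telescoping.* By the Poisson equation, the variables
$$\Delta_k=1_{A_{k-1}}\big(U_k-g_k(X_{N_{k-1}})+g_k(X_{N_k})\big)$$
for complete epochs are martingale differences with respect to $(\mathcal G_{N_k})$. They are uniformly integrable, so truncation and orthogonality give $\mathbb E|\sum_{k<K}\Delta_k|=o(K)$.

Up to two boundary terms bounded in $L^1$, what remains is the sum over $k<K$ of
$$1_{A_k}g_{k+1}(X_{N_k})-1_{A_{k-1}}g_k(X_{N_k}).$$
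These terms are uniformly integrable, and they equal $(g_{k+1}-g_k)(X_{N_k})$ on $A_{k-1}\cap A_k$. In view of (7), it is enough to prove that $1_{A_k}(g_{k+1}-g_k)(X_{N_k})\to0$ in probability.

*Step 4: continuity.* Put
$$o_\varepsilon(\gamma,x)=1\wedge\sup\{|g_{\gamma'}(x)-g_\gamma(x)|:\operatorname{dist}(\gamma',\gamma)<\varepsilon\}.$$
This is measurable by separability and Lemma 3. On $A_k$, the law of $X_{N_k}$ given $\mathcal H_k$ is at most $M\pi$, and $\gamma_k$ is $\mathcal H_k$-measurable. Hence
$$\mathbb E\big[1_{A_k}\big(1\wedge|g_{k+1}-g_k|(X_{N_k})\big)\big]\le\mathbb P\big(\operatorname{dist}(\gamma_k,\gamma_{k+1})\ge\varepsilon\big)+M\,\mathbb E\,\pi\big(o_\varepsilon(\gamma_k,\cdot)\big).$$
If $\operatorname{dist}(\gamma_k,\gamma_\infty)<\varepsilon$, then $o_\varepsilon(\gamma_k,\cdot)\le2o_{2\varepsilon}(\gamma_\infty,\cdot)$. The upper limit in $k$ is therefore at most $2M\,\mathbb E\,\pi(o_{2\varepsilon}(\gamma_\infty,\cdot))$. This tends to $0$ with $\varepsilon$, by Lemma 3 and dominated convergence. $\square$

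## Appendix A

**Proof of Theorem 3.** We build two models with the same output law and opposite values of $\pi(f)$.

Let $\mathcal X=\Gamma=\{o\}\cup\big((\mathbb Z\setminus\{0\})\times[0,1]\big)$. The point $(i,u)$ has *level* $|i|$, and $o$ has level $0$. Given probabilities $q_i$ and a sign $e=\pm1$, define a kernel $P^e$ as follows. From level $i$ it moves to $o$ with probability $1-q_i$. Otherwise it draws $u$ uniformly and moves to $(i+1,u)$ if $i+1\le n$, and to $(e(i+1),u)$ if $i+1>n$.

For the choices of $q_i$ below, $P^e$ has an invariant law $\pi^e$. It gives level $i$ a mass proportional to $q_0\cdots q_{i-1}$, and its only atom is $o$.

Let $P_\gamma^e$ agree with $P^e$, except that it sends the single point $\gamma$ to $o$ when $\gamma\ne o$. Since $\pi^e(\{\gamma\})=0$ for such $\gamma$, every $P_\gamma^e$ preserves $\pi^e$.

Start at $o$ and adapt by $\gamma_k=X_{N_{k-1}}$. For $1\le i\le n_k$, the state $X_{N_{k-1}+i}$ then has level at most $i$. So no level above $n$ is reached before time $N$, and the law of the output does not depend on $e$. If $\pi^e(f)=e\Delta$, every estimator therefore has MSE at least $\Delta^2$ in one of the two models.

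For **ii)**, take $q_i=\rho$, $\nu=\delta_o$, $f(o)=0$ and $f(i,u)=\operatorname{sgn}(i)1\{|i|>n\}$. Then $\Delta=\rho^{n+1}$.

For **i)**, let $s=1/(1-\alpha)\ge2$, $C=\{o\}$ and $\nu=\delta_o$. Take
$$q_0=(3n)^{-s},\qquad q_i=1\ \ (1\le i<3n),\qquad q_i=0\ \ (i\ge3n).$$
Set $V(o)=1$. At level $i\ge1$ set $V=1+t^s$, where $t=\max\{3n+1-i,1\}$. Then $P_\gamma^eV(o)=2$, and away from $o$,
$$V-P_\gamma^eV\ge t^s-(t-1)^s\ge t^{s-1}=t^{s\alpha}\ge V^\alpha/2 .$$
The minorisation and drift conditions thus hold with the stated constants. Let $f(o)=0$ and
$$f(i,u)=\operatorname{sgn}(i)\,n^{s\eta}\,1\{n<|i|\le2n\}.$$
Then $|f|\le V^\eta$. Each of the levels $1,\dots,3n$ has mass $q_0/(1+3nq_0)\ge q_0/2$, so
$$\Delta\ge\tfrac12n^{1+s\eta}(3n)^{-s}=\tfrac12\,3^{-s}n^{-p}.$$

For the term $1/N$, use the two i.i.d. samplers on $\{-1,1\}$ with means $\pm1/(4\sqrt N)$, together with $f(x)=x$, $C=\mathcal X$ and $V\equiv1$. By Pinsker's inequality their output laws are within $\frac12$ in total variation. Hence in one of them the error is at least $1/(4\sqrt N)$ with probability at least $\frac14$, and the MSE is at least $1/(64N)$. $\square$

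## Appendix B

**Proof of Lemma 1.** We first absorb the cost of switching drift functions. With one drift function put $e_j=0$. Otherwise choose $k_0$ such that $n_k\ge2b/c$ for $k>k_0$. For $j\in I_k$ put
$$e_j=b(k_0-k+1)\ \text{ if }k\le k_0,\qquad e_j=b(j-N_{k-1})/n_k\ \text{ if }k>k_0 .$$
A switch raises the drift function by at most $b$. In both cases, therefore, $(e_j)$ is bounded and
$$v_{j+1}+e_{j+1}\le V_{\theta_j}(X_{j+1})+e_j+c/2.$$
Hence
$$\mathbb E_j[v_{j+1}+e_{j+1}]\le v_j+e_j-\tfrac c2v_j^\alpha+b1_C(X_j).$$
Summing gives the first claim of (c). For $\alpha=1$, iterating gives the second.

For $j\ge t$ let $Z_j=(v_j+e_j+b/\delta)1\{T>j\}$. On $\{T>j\}$ we have $v_j\le Z_j\le Mv_j$, and $Y_j=1$ with conditional probability $\delta1_C(X_j)$. This killing cancels the term $b1_C$. So, for some $c'\in(0,1)$,
$$\mathbb E_jZ_{j+1}\le Z_j-c'Z_j^\alpha .\tag{8}$$
The first and third bounds in (a) follow.

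By concavity, $\mathbb E_j\sqrt{Z_{j+1}}\le\sqrt{Z_j}-\frac{c'}2Z_j^{\alpha-1/2}$ on $\{T>j\}$. Thus $\mathbb E_t\sum v_j^\eta\le Mv_t^{1/2}$. Expanding the square and applying this bound at each time $j$ gives
$$\mathbb E_t\Big(\sum v_j^\eta\Big)^2\le M\,\mathbb E_t\sum v_j^{\eta+1/2}\le Mv_t .$$

For (b) it suffices to treat the geometric and polynomial choices of $r$, since they dominate $r\equiv1$ and the argument does not use $\nu(C)>0$.

If $\alpha=1$, then (8) gives $\mathbb E_t\sqrt{Z_{t+i}}\le(1-c')^{i/2}\sqrt{Z_t}$. So (b) holds for all $1\le\kappa\le\kappa_0:=(1-c')^{-1/4}$.

If $\alpha<1$, put $q=1-\alpha$ and $a=c'q/2$. For $s\in\{\alpha,1\}$ let
$$\varphi_i(z)=(z^q+ai)^{s/q}\,1\{z>0\}.$$
The derivative of $(z^q+ai)^{1/q}$ is $(1+aiz^{-q})^{(1-q)/q}$, which is nonincreasing. Hence $\varphi_i$ is nondecreasing and concave on $[0,\infty)$. Also $(z-c'z^\alpha)^q\le z^q-2a$ for $z\ge1$.

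Write $u_i=Z_{t+i}^q+ai$. Since $s/q\ge1$, Jensen's inequality and (8) give, on $\{T>t+i\}$,
$$\mathbb E_{t+i}\,\varphi_{i+1}(Z_{t+i+1})\le(u_i-a)^{s/q}\le\varphi_i(Z_{t+i})-a\,u_i^{s/q-1}.$$
Therefore $\mathbb E_t\sum_{i<T-t}u_i^{s/q-1}\le Mv_t^s$. On $\{T>t+i\}$ we have $u_i\ge v_{t+i}^q$ and $u_i\ge a(1+i)$. Finally, $s/q-1$ equals $\eta/q+p-1$ for $s=\alpha$, and $\eta/q+p$ for $s=1$. This proves (b). $\square$

**Proof of Lemma 2.** Lemma 1(a) and $\nu(V_\gamma)\le b$ give $\mu\le M$. By (1), $\pi(V_\gamma^\alpha)\le M$ and $\nu\le\mu\pi$. Invariance of $\pi$ now gives (a).

*The mean.* Let $h_j=\mathbb E[\bar f(X_j);T>j]$ and $d_j=\sum_{i>j}h_i$. By (1), $\sum_jh_j=0$. By Lemma 1(b),
$$\sum_jr(j)|d_j|\le\sum_ii\,r(i)|h_i|\le M.$$
Let $u_j$ be the probability of a regeneration at time $j$, with $u_0=1$. Decomposing at the last regeneration gives $\mathbb E\bar f(X_n)=\sum_{j\le n}u_{n-j}h_j$. Hence $\mathbb ES_{0,n+1}=-\sum_{j\le n}u_{n-j}d_j$ is bounded. This proves the bound on the mean when $r\equiv1$.

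Now suppose $\nu(C)>0$. Put $\Lambda(z)=\sum_j\mathbb P(T>j)z^j$ and $d(z)=\sum_jd_jz^j$. For $|z|<1$,
$$\sum_ju_jz^j=\frac1{(1-z)\Lambda(z)},\qquad\sum_jh_jz^j=-(1-z)d(z),$$
and so
$$\sum_n\mathbb E\bar f(X_n)\,z^n=-d(z)/\Lambda(z).$$
Consider the Banach algebra of power series with norm $\|\sum a_jz^j\|_r=\sum r(j)|a_j|$. It suffices to prove $\|1/\Lambda\|_r\le M$. For then $\sum_nr(n)|\mathbb E\bar f(X_n)|\le M$, which implies $|\mathbb ES_{a,n}|\le M/r(a)$.

If $\alpha=1$, take $\kappa=\kappa_0$ for the moment. Every $\Lambda$ belongs to the set $\mathcal A$ of series whose coefficients satisfy
$$1=a_0\ge a_1\ge\dots\ge0,\qquad a_0-a_1\ge\delta\nu(C),\qquad\sum_j(1+j)r(j)a_j\le M .$$
This set is closed and bounded and has uniformly small tails, so it is compact. No member vanishes on the closed unit disc. Indeed, $\Lambda(1)\ge1$, and at any other point of the disc
$$\operatorname{Re}\,(1-z)\Lambda(z)=\sum_{j\ge1}(a_{j-1}-a_j)(1-\operatorname{Re}z^j)\ge\delta\nu(C)(1-\operatorname{Re}z)>0 .$$

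If $\alpha<1$, the characters of the algebra are the evaluations on the closed unit disc. By Gelfand's theorem, every member of $\mathcal A$ is invertible. Inversion is continuous, so the inverses are bounded on the compact set $\mathcal A$.

If $\alpha=1$, compactness gives a positive lower bound for $|\Lambda|$ on the unit disc, uniformly over $\mathcal A$. The derivatives are uniformly bounded on $|z|\le\kappa_0$. So a uniform positive lower bound persists on $|z|\le\kappa_1$ for some $\kappa_1\in(1,\kappa_0)$. Cauchy's estimates give $\|1/\Lambda\|_r\le M$ with $\kappa=\sqrt{\kappa_1}$. This is the $\kappa$ of Theorem 1.

*Uniform integrability of tours.* Let $\Phi=\sum_{j<T}v_j^\eta$. Then $T\le\Phi$, $|\xi|\le M\Phi$ and $\mathbb E\Phi^2\le M$. Write $\Phi^{(j)}$ for the partial sum up to and including time $j$. For $u>0$,
$$(\Phi-u)_+\le\sum_{j<T}v_j^\eta1\{\Phi^{(j)}>u\}.$$
Expand the square as in Lemma 1 and use (1). For any $L>0$,
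$$\mathbb E(\Phi-u)_+^2\le M\,\mathbb E\sum_{j<T}v_j^\alpha1\{\Phi^{(j)}>u\}\le M\pi(\bar V^\alpha;\bar V^\alpha>L)+ML\,\mathbb E[T;\Phi>u].$$
The last expectation is at most $M/u$. Letting $u\to\infty$ and then $L\to\infty$ shows that $\Phi^2$ is uniformly integrable over $\gamma$.

*Second moments.* Let $0=T_0<T_1<\cdots$ mark the successive tours, with i.i.d. sums $(\xi_i,\Phi_i)$ over $[T_{i-1},T_i)$. Put $\Phi^*=\max_{i\le n}\Phi_i$. The inequality
$$(\Phi^*)^2\le u^2+\sum_{i\le n}\Phi_i^2\,1\{\Phi_i>u\}$$
shows that $(\Phi^*)^2/n$ is uniformly integrable and that $\mathbb E(\Phi^*)^2=o(n)$ uniformly.

Let $Q=\sum_i\xi_i1\{a\le T_{i-1}<n\}$. Only indices $i\le n$ contribute, and $|S_{a,n}-Q|\le M\Phi^*$. Each indicator depends only on earlier tours, so
$$\mathbb EQ^2=\sigma^2(\gamma)\,\mathbb E\sum_i(T_i-T_{i-1})1\{a\le T_{i-1}<n\}.$$
The last sum differs from $n-a$ by at most $\Phi^*$. Together with the bound on the mean, this proves the second moment and variance claims.

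Finally, $|Q|\le2\max_{m\le n}|\xi_1+\dots+\xi_m|$. Split each $\xi_i$ into its centred truncation at level $u$ and a remainder. By Doob's inequalities, the corresponding maxima have fourth moment at most $Mu^4n^2$ and second moment at most $4n\,\mathbb E[\xi^2;|\xi|>u]$, respectively. Hence $Q^2/n$ is uniformly integrable, and so is $S_{a,n}^2/n$. $\square$

**Proof of Lemma 3.** The bounds follow from (1) and Lemma 1(a). Conditioning on the first step gives $g_\gamma=\bar f+P_\gamma g_\gamma-\delta1_C\,\nu(g_\gamma)$, and $\nu(g_\gamma)=0$ by (1).

Start the split chain from a point $x$ or from $\nu$. The total variation distance between the laws of its first $L$ steps under $\gamma$ and $\gamma'$ is at most
$$\sum_{j<L}\mathbb E_\gamma\|P_{\gamma'}(X_j,\cdot)-P_\gamma(X_j,\cdot)\|_{TV}.$$
This tends to $0$ as $\gamma'\to\gamma$, by dominated convergence. By Lemma 1(a), $\mathbb P(T>L)\to0$ uniformly in the parameter. So the law of $\xi$ is continuous in total variation.

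From $x$, the second moment of $\xi$ is bounded uniformly in $\gamma$. From $\nu$, the square $\xi^2$ is uniformly integrable. Also $\mu=1/(\delta\pi(C))$ does not depend on $\gamma$, by (1) with $h=1_C$. The continuity of $g_\gamma(x)$ and of $\sigma^2(\gamma)$ follows. $\square$
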